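# Passivity and Power-Imbalance Allocation: Linear Secondary Frequency Control on Every Lossless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary frequency controllers are mostly designed without a model of the transmission lines. Passivity makes such a controller stable on every lossless network, and so does the imbalance estimate of *Power-Imbalance Allocation Control* (PIAC). In this paper we prove converse results for the linearized swing model and for linear time-invariant laws that use bus frequencies and area exports. The laws may have any architecture, delays and actuator dynamics. They may be retuned for each set of buses, provided that they change little when very small uncontrolled machines, with arbitrary damping-to-inertia ratios, are added. Under a nominal stability assumption, such a design has no growing mode on any network if and only if the controlled buses are passive for power injections that sum to zero. If devices are plugged in without retuning, this holds if and only if the law is a feedforward of the PIAC imbalance estimates plus a feedback that leaves the buses passive. Moreover, if small machines receive proportionally small weights, then either the total control input obeys a filtered PIAC law, or its peak after a unit load step is unbounded over the class of grids.

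## 1 Introduction

Renewable generation makes the operating point and the composition of a power grid change quickly. The frequency is controlled in three layers. Primary control arrests a frequency excursion, secondary control removes the remaining deviation, and tertiary control sets the economic operating point. This paper concerns the secondary layer, whose designer typically knows the machines and their costs but not the current state of the lines.

Most stability proofs that hold for an unknown network rest on passivity. Examples are *Gather-Broadcast* (GB) control [4] and *Distributed Averaging Integral* (DAI) control [5]. Xi, Dubbeldam, Lin and van Schuppen [1] observed that such integral controllers tend either to overshoot or to converge slowly. They proposed PIAC, which recovers the power imbalance from the sum of the swing equations. PIAC is in general not passive. It is nevertheless stable for every gain on every lossless network, and its total input follows the same exponential on all of them.

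This raises two questions. Are there other ways to obtain stability without knowing the lines? Can a law that uses less information than PIAC also avoid overshoot on every grid? We answer both for linear time-invariant laws on the linearized lossless model. The law may depend on all bus data, but it must change little when very small uncontrolled machines are added.

1. **Transients (Theorem 1).** Suppose that the total input does not obey a filtered PIAC law. If small machines receive proportionally small weights, its worst-case peak is infinite, however low the gain. For a single-area law that is nominally stable and achieves economic dispatch, its worst-case convergence rate is zero.
2. **Stability (Theorem 2).** Under a nominal stability assumption, a design has no growing mode on any network if and only if it is passive on *balanced* injections, meaning those that sum to zero.
3. **Structure (Theorem 3).** Under the same assumption, the stable plug-and-play designs are exactly the sums of an imbalance feedforward and a feedback that leaves the buses passive.

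The necessity parts of Theorems 2 and 3 use machines with arbitrarily light damping. The main tool is a group of such machines whose oscillation draws energy from the controller and is invisible to its sensors.

The paper is organized as follows. Section 2 gives the model. Section 3 formulates the problems and reviews earlier work. Section 4 treats the transient performance and Section 5 the stability. Section 6 applies the results to the New England test system, and Section 7 concludes.

## 2 The model

We use the lossless constant-voltage model of [1]:

$$
\begin{aligned}
\dot\theta_i&=\omega_i,\qquad M_i\dot\omega_i+D_i\omega_i=P_i+u_i-p_i &&\text{at dynamic buses},\\
0&=P_i-p_i &&\text{at passive buses},\\
p_i&=\textstyle\sum_l B_{il}\sin(\theta_i-\theta_l).
\end{aligned}\tag{1}
$$

Here $\theta_i$ is the phase angle, $\omega_i$ the frequency deviation, $P_i$ the power supply or demand, $u_i$ the secondary input, and $p_i$ the power injected into the lines. A dynamic bus has $D_i>0$. It is a *machine* if $M_i>0$ and a frequency dependent device if $M_i=0$. Passive buses are neither measured nor controlled.

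We linearize at an equilibrium whose line angles are smaller than $\pi/2$ in magnitude, and we let the disturbances act at the $n$ dynamic buses. Kron reduction [14] removes the passive buses and leaves the Laplacian $L$ of a connected graph with positive weights. We call any such $L$ a *network*. Every network occurs, for instance at the equilibrium with zero flows.

The buses are divided into $m$ areas. Let $\Gamma\in\{0,1\}^{m\times n}$ be the matrix that sums over each area, and let $P_{ex}$ be the vector of area exports. In Laplace transforms of the deviations,

$$
Z\omega=P+u-p,\qquad \omega=s\theta,\qquad p=L\theta,\qquad P_{ex}=\Gamma p, \tag{2}
$$

where $Z=\operatorname{diag}(z_i)$ and $z_i=M_is+D_i$. The *imbalance estimate* behind PIAC is

$$
\hat P=\Gamma(Z\omega-u)+P_{ex}. \tag{3}
$$

By (2), it equals the vector $\Gamma P$ of area imbalances on every network.

We write $\mathbb C_+$ for the open right half-plane, $\mathrm j$ for the imaginary unit, $\mathbf 1$ for a vector of ones, $e_i$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm. The $r$th column of a matrix $E$ is $E_r$. A vector $p$ is *balanced* if $\mathbf 1^Tp=0$.

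## 3 Secondary frequency control on unknown networks

### 3.1 Problem formulation

A *bus list* consists of the dynamic buses with their inertias, dampings and areas, together with any other data such as costs, actuator models and communication links. It contains no information on the lines. An *extension* adds finitely many dynamic buses without secondary control to the existing areas. Their parameters $M\ge0$ and $D>0$ are arbitrary.

**Definition 1.** A *law* for a list with $n$ buses is a system of $n$ equations

$$
R(s)u+K(s)\omega+E(s)P_{ex}=0. \tag{4}
$$

The coefficients are holomorphic on a connected neighborhood of the closed right half-plane and real for real $s$. The row of an uncontrolled bus reads $u_i=0$. A *design* assigns a law to a base list and to each of its extensions.

Polynomials, stable filters and delays are admissible coefficients. Integrators and actuator dynamics are absorbed in $R$. Thus (4) covers centralized, distributed and multi-area controllers, including the linearizations of smooth nonlinear ones. Since an area may consist of one bus, it also covers measurements of nodal injections.

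Define

$$
X=RZ+K,\qquad Y=R+E\Gamma,\qquad A_L=sX+YL,\qquad G_L=sA_L^{-1}Y.
$$

Eliminating $u$ from (4) gives the equation of the controlled buses,

$$
X\omega+Yp=RP. \tag{5}
$$

If an additional power $f$ reaches the buses from the line side, so that $p=L\theta-f$, then

$$
A_L\theta=RP+Yf,\qquad u=(sZ+L)\theta-f-P. \tag{6}
$$

Hence $G_L$ is the transfer matrix from $f$ to $\omega$. We consider only well-posed laws, for which $\det A_L\not\equiv0$ on every network.

A *growing mode* is a point $s\in\mathbb C_+$ with $\det A_L(s)=0$. A design is *stable on every network* if none of its laws has a growing mode on any network on the corresponding list.

**Problem 1.** Determine the laws whose total input has a peak bound, or a convergence rate, that does not depend on the grid.

**Problem 2.** Determine the designs that are stable on every network.

To state the assumptions, take any list of the design, with law (4). Add to one area a fixed number $N$ of machines, with frequencies $\omega^{new}$ and total size $\mu=\sum_l(M_l+D_l)$. Apart from the rows $u_l=0$, the new law has the form

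$$
R'u+K'\omega+C\omega^{new}+E'P_{ex}=0. \tag{7}
$$

We denote by $X'$, $Y'$ and $A_L'$ the $n\times n$ matrices formed from $R',K',E'$.

**Assumption 1.** For every list and every $N$, $(R',K',E')\to(R,K,E)$ as $\mu\to0$, uniformly on compact subsets of the closed right half-plane.

**Assumption 2.** For every list, every $N$ and every $s\in\mathbb C_+$, $C(s)=O(\mu)$ as $\mu\to0$.

Assumption 1 says that a negligible machine causes negligible retuning. Assumption 2 is used only in Theorem 1(a). Both hold for PIAC, for laws that ignore new machines, and for laws that only adjust their gains continuously to the total inertia and damping.

**Assumption 3.** For every list there is a sequence of networks $L\to0$ on each of which the law has no growing mode and $G_L$ is bounded on $\mathbb C_+$.

The bound may depend on $L$. A finite-dimensional design that is exponentially stable on all networks, in relative angle coordinates, satisfies Assumption 3.

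### 3.2 A brief review of related results

Let $a$ be the vector of participation factors, with $\mathbf 1^Ta=1$, and let $z=Z\mathbf 1$.

*Secondary control laws.* Single-area *Automatic Generation Control* (AGC), GB and PIAC all have the form

$$
su=-k\,a\,c(s)^T\omega,\qquad k>0. \tag{8}
$$

AGC takes $c=e_i$ for one bus $i$, GB takes constant weights, and PIAC takes $c=z$. Multi-level and distributed versions of PIAC are analyzed in [2,3]. Dissipativity conditions for distributed schemes are given in [6], and multi-area AGC is shown to be stable at sufficiently low gain in [7]. These results concern particular laws, whereas Problems 1 and 2 range over all laws.

*Converse passivity.* Stability against all passive environments forces passivity [8,9]. This does not settle Problem 2. A network is only a static Laplacian with positive weights, and the controller may measure the devices connected to it. Indeed, for PIAC the matrix $Z+(k/s)az^T$ has a nonsymmetric residue at zero unless $a_i\propto D_i$, so it is not positive real.

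*Decentralized certificates.* Pates and Mallada [10] give a multiplier test for local controllers. They also prove a converse relative to the bus models that pass the same test. Their test admits nonpassive buses, which is consistent with our results because the machines we add need not pass it. Recent plug-and-play conditions for AC grids are given in [11].

*Retrofit control.* Ishizaki et al. [12] parametrize the add-on controllers that preserve stability in every environment in which the original system is stable. Such controllers leave the interaction map unchanged, as PIAC does for balanced injections. Our class of environments is much smaller, and passive feedback survives in it as well.

*Constructions.* Milton and Seppecher [13] realize any symmetric dissipative response matrix at one frequency by a network of springs and masses. Lemma 3 is in the same spirit. The difference is that our machines are fixed before the controller is chosen, and their motion must escape its sensors. The underlying mechanisms are related to spillover in flexible structures [15] and, for Lemma 2, to amplification along vehicle strings [16].

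## 4 Uniqueness of Power-Imbalance Allocation Control

Fix $h\in\mathbb R^n$. The signal $h^Tu$ is the total input when $h=\mathbf 1$, and the input of an area when $h$ is the indicator vector of that area.

**Definition 2.** A law is *of PIAC type for $h$* if there are meromorphic vectors $\lambda(s)$ and $q(s)$ such that

$$
\lambda^T(Ru+K\omega+EP_{ex})=h^Tu+q^T\hat P
$$

for all $u$, $\omega$ and all balanced $P_{ex}$.

Such a law contains the equation $h^Tu=-q^T\hat P$. For one area and $h=\mathbf 1$, this reads

$$
(1-q)\sum_iu_i=-q\sum_i(M_is+D_i)\omega_i .
$$

The controller of [1] is the case $q=k/(s+k)$. Unless $q=0$, the equation involves every dynamic bus with its exact inertia and damping.

**Theorem 1.** *Consider a law of a design. If it is of PIAC type for $h$, then $h^Tu=-q^T\Gamma P$ on every network. If it is not, the following hold.*

*(a) Let Assumptions 1 and 2 hold. For all $\Pi,\mu_0,\nu>0$ there are an extension by machines with $D_l=\nu M_l$ and total size below $\mu_0$, a network, and a unit load step at one bus for which $\sup_t|h^Tu(t)|>\Pi$.*

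*(b) Let there be one area. Suppose that on some tree network $G_L$ is bounded on $\mathbb C_+$, and $\omega(t)\to0$ and $u(t)\to0$ after every balanced load step. Then for every $\delta>0$ there are a network on the same buses and a load step after which $h^Tu(t)$ does not converge with error $O(e^{-\delta t})$.*

A step response that is not a bounded function has infinite peak by convention. The steady-state condition in (b) holds for any law that restores the frequency with economic dispatch, because the optimal inputs depend only on the total imbalance.

For a network $L$, define the row vectors

$$
\lambda^T=h^T(sZ+L)A_L^{-1},\qquad T=\lambda^TY-h^T.
$$

By (6), $T$ is the transfer function from $f$ to $h^Tu$. The first lemma shows that any law not of PIAC type reacts to some balanced injection.

**Lemma 1.** *If, for some network, $Tf\equiv0$ for every balanced $f$, then the law is of PIAC type for $h$.*

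*Proof:* We have $T=-\kappa\mathbf 1^T$ for a meromorphic scalar $\kappa$, so $\lambda^TY=h^T-\kappa\mathbf 1^T$. Since $\mathbf 1^TL=0$, the identity $\lambda^TA_L=h^T(sZ+L)$ gives $\lambda^TX=h^TZ$. Put $q^T=\lambda^TE+\kappa\mathbf 1^T$. The definitions of $Y$ and $X$ then give

$$
\lambda^TR=h^T-q^T\Gamma,\qquad \lambda^TK=q^T\Gamma Z .
$$

Also $\lambda^TEP_{ex}=q^TP_{ex}$ for balanced $P_{ex}$. Adding the three terms and using (3) proves the claim. $\square$

The second lemma amplifies this reaction. A *feeder* is a path of $N$ uncontrolled machines with $D_l=\nu M_l$. Machine 1 is joined to a host bus by a line of weight $b$, and a unit disturbance acts at machine $N$. Fix $s\in\mathbb C_+$ and put $\zeta=s^2+\nu s$. If the host angle is $\theta_0$, the feeder angles $\vartheta$ satisfy

$$
W\vartheta=e_N+b\theta_0e_1,\qquad W=\zeta\operatorname{diag}(M_l)+L_{path}+be_1e_1^T .
$$

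The matrix $W$ is invertible, since $\operatorname{Re}(x^*Wx/s)>0$ for $x\ne0$. The power delivered to the host is

$$
b(\vartheta_1-\theta_0)=g-g_0\theta_0,\qquad g=be_1^TW^{-1}e_N,\quad g_0=b-b^2e_1^TW^{-1}e_1 .
$$

Multiplying all inertias, dampings and line weights of the feeder by $\varepsilon$ preserves $g$ and multiplies $g_0$ by $\varepsilon$.

**Lemma 2.** *If $\operatorname{Re}\zeta<0$, there are feeders with arbitrarily large $|g|$.*

*Proof:* For large $b$ we have $|b+\zeta|<b$. Fix such a $b$ and a number $\sigma$ with $1<\sigma<b/|b+\zeta|$. A single machine of unit inertia has gain $b/(b+\zeta)$.

Given a feeder, scale it by $\varepsilon$, attach it to a new machine of unit inertia, and join that machine to the host by a line of weight $b$. The new gain is $gb/(b+\zeta+\varepsilon g_0)$. Its modulus exceeds $\sigma|g|$ for small $\varepsilon$. By induction, $N$ machines give $|g|>\sigma^N$. $\square$

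*Proof of Theorem 1:* The first statement follows from Definition 2 and $\hat P=\Gamma P$. Suppose now that the law is not of PIAC type for $h$.

(a) Fix a network $L$. By Lemma 1, there are buses $i,i'$ with $T_i\not\equiv T_{i'}$. The set of $s\in\mathbb C_+$ with $\operatorname{Re}\zeta<0$ is open and nonempty. Choose $s$ in it such that $A_L(s)$ is invertible and $T_i(s)\ne T_{i'}(s)$.

Take a feeder with gain $g$, scale it by $\varepsilon$, and assign its machines to area 1. This fixes the extension and hence the law (7). Now attach the feeder to bus $i$. For a unit disturbance, its angles and the delivered power $\phi$ are

$$
\vartheta=\varepsilon^{-1}W^{-1}e_N+b\theta_iW^{-1}e_1,\qquad \phi=g-\varepsilon g_0\theta_i .
$$

The old buses inject $p=L\theta-\phi e_i$, and the feeder adds $\phi$ to the export of area 1. Thus (7) becomes

$$
A_L'\theta=\phi\,(Y'e_i-E_1')-sC\vartheta .
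$$

By Assumption 2, $C(s)/\varepsilon$ has a limit $C_0$ along some sequence $\varepsilon\to0$. The coefficient of $\theta_i$ on the right is $O(\varepsilon)$. With Assumption 1, we obtain along this sequence

$$
\theta\to A_L^{-1}(gYe_i-y),\qquad h^Tu\to gT_i-\lambda^Ty,\qquad y=gE_1+sC_0W^{-1}e_N .
$$

The law does not depend on where the feeder is attached. Attaching it to $i'$ therefore gives the limit $gT_{i'}-\lambda^Ty$, with the same $y$.

If all these step responses had peak at most $\Pi$, Fact A.1 in the Appendix would give

$$
|g|\,|T_i(s)-T_{i'}(s)|\le 2\Pi|s|/\operatorname{Re}s
$$

for every feeder. This contradicts Lemma 2.

(b) Let $L$ be the given tree. With one area, $Yf=Rf$ for balanced $f$, so balanced disturbances $P$ and $f$ act identically in (6). The vectors $e_i-e_{i'}$ of the tree lines span the balanced vectors. By Lemma 1, some line, of weight $w$, has a vector $b=e_i-e_{i'}$ with $Tb\not\equiv0$.

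Let $\psi=b^TA_L^{-1}Yb$ be the transfer function from the disturbance $P=b$ to $\theta_i-\theta_{i'}$. By the hypothesis and Fact A.1, the corresponding transfer functions satisfy

$$
L\theta=b+u-Z\omega\to b\qquad\text{as }s\downarrow0 .
$$

Summing over the side of the line that contains $i$ gives $w\psi(s)\to1$. Since $\psi$ is meromorphic, it is holomorphic at $0$, with $\psi(0)=1/w$. It is not constant, because $\psi=b^TG_Lb/s\to0$ as $s\to+\infty$.

Reduce the weight of the line to $w-\eta$, where $0<\eta<w$. This amounts to setting $f=\eta bb^T\theta$ in (6). The transfer function from the disturbance $b$ to $h^Tu$ becomes

$$
\frac{T(s)b}{1-\eta\psi(s)} .
$$

We may take $\delta$ so small that $\psi$ is holomorphic in $|s|<\delta$ and $Tb$ has no zero or pole in $0<|s|<\delta$. By the open mapping theorem, for $\eta$ close to $w$ the equation $\psi(s)=1/\eta$ has a solution with $0<|s|<\delta$. This is a pole, and Fact A.1 completes the proof. $\square$

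**Remark 1.** Under Assumptions 1 and 2, suppose that on every grid the total input stays between zero and the size of the load step. Then every law of the design is of PIAC type for $h=\mathbf 1$. Lowering the gain of any other law cannot provide this guarantee.

## 5 Stability analysis

### 5.1 Designs that may be retuned

A *balanced solution* at $s$ is a pair $(\omega,p)\in\mathbb C^{2n}$ with $X(s)\omega+Y(s)p=0$ and $\mathbf 1^Tp=0$.

**Definition 3.** A law is *passive on balanced injections* if every balanced solution at every $s\in\mathbb C_+$ satisfies

$$
\operatorname{Re}\,\omega^*p\le0. \tag{9}
$$

For a frequency feedback $u=-\mathcal K\omega$ with $Z+\mathcal K$ invertible, this says that $\operatorname{Re}f^*(Z+\mathcal K)^{-1}f\ge0$ for balanced $f$. The condition involves no network. For PIAC, a balanced solution has $u=0$, so $\operatorname{Re}\omega^*p=-\sum_i\operatorname{Re}z_i\,|\omega_i|^2$ and (9) holds.

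**Theorem 2.** *Let Assumptions 1 and 3 hold. A design is stable on every network if and only if each of its laws is passive on balanced injections.*

The proof needs two lemmas. The first shows that identical machines, joined only by lines of positive weight, can exchange a prescribed balanced power with the buses while oscillating in a prescribed plane.

**Lemma 3.** *Let $x,y\in\mathbb R^N$ be orthonormal and orthogonal to $\mathbf 1$. Let $v,f\in\mathbb C^n$ satisfy $\mathbf 1^Tf=0$ and $\operatorname{Im}f^*v>0$. Let $\zeta=-\alpha+\mathrm j\beta$ with $\beta>0$, and put*

$$
\rho=\sqrt{\frac{\operatorname{Im}f^*v}{2\beta}},\qquad \vartheta=\rho(x+\mathrm jy).
$$

*Suppose that*

$$
\rho\ge3N|v|,\qquad \alpha>3N^{3/2}\Big(\beta+\frac{12n|f|}{\rho}\Big). \tag{10}
$$

*Then there are weights $0<B_{il}<6|f|/\rho$ and a Laplacian $L_1$ of the complete graph on $N$ nodes, with weights in $(0,2\alpha/N)$, such that*

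$$
\sum_lB_{il}(\vartheta_l-v_i)=f_i,\qquad i=1,\dots,n, \tag{11}
$$

$$
\zeta\vartheta_l+\sum_iB_{il}(\vartheta_l-v_i)+(L_1\vartheta)_l=0,\qquad l=1,\dots,N. \tag{12}
$$

*Proof:* Put $w=x+\mathrm jy$. Then $\sum_lw_l=0$, $\sum_lw_l^2=0$, $\sum_l|w_l|^2=2$ and $|w_l|\le1$. Consequently,

$$
\sum_l\operatorname{Re}(b\bar w_l)\,w_l=b\qquad\text{for every }b\in\mathbb C .
$$

First we choose the lines to the old buses. Set

$$
\gamma=\frac{3|f|}{\rho},\qquad b_i=\frac{f_i+N\gamma v_i}{\rho},\qquad B_{il}=\gamma+\operatorname{Re}(b_i\bar w_l).
$$

By (10), $|b_i|\le2\gamma/3$, so $0<B_{il}<2\gamma$. The left side of (11) equals $\rho b_i-N\gamma v_i=f_i$.

Next we choose the lines among the machines. Define

$$
d_l=\mathrm j\beta\vartheta_l+\sum_iB_{il}(\vartheta_l-v_i),
$$

so that (12) reads $L_1\vartheta=\alpha\vartheta-d$. By (11),

$$
\mathbf 1^Td=\mathbf 1^Tf=0,\qquad
\operatorname{Im}\vartheta^*d=2\beta\rho^2-\operatorname{Im}\sum_{i,l}B_{il}\bar\vartheta_lv_i=2\beta\rho^2-\operatorname{Im}f^*v=0 .
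$$

For the real matrices $U=[x\;\;y]$ and $V=[\operatorname{Re}d\;\;\operatorname{Im}d]$, these identities say that $V^T\mathbf 1=0$ and that $U^TV$ is symmetric. Hence

$$
S=\rho^{-1}\big(VU^T+UV^T-UU^TVU^T\big)
$$

is real and symmetric, with $S\mathbf 1=0$ and $SU=V/\rho$. In particular $S\vartheta=d$.

Since $|\vartheta_l-v_i|\le2\rho$, we have $|d_l|\le\beta\rho+12n|f|$. Therefore $\|S\|\le3|d|/\rho<\alpha/N$ by (10). The matrix

$$
L_1=\alpha\big(I-\mathbf 1\mathbf 1^T/N\big)-S
$$

is symmetric, has zero row sums, and has off-diagonal entries in $(-2\alpha/N,0)$. It satisfies $L_1\vartheta=\alpha\vartheta-d$. $\square$

The next lemma chooses this plane in the kernel of the sensors.

**Lemma 4.** *Let Assumption 1 hold. Let $L$ be a network on a list with $n$ buses, and let $\Omega>0$ be such that $A_L(\mathrm j\Omega)$ is invertible. Suppose that a balanced solution at $\mathrm j\Omega$ has $\operatorname{Re}\omega^*p>0$. Then, for all small $\varepsilon>0$, adding $N=2n+3$ machines with $(M,D)=(\varepsilon,\varepsilon^3)$ and suitable lines of weight $O(\varepsilon)$ creates the growing mode $s_\varepsilon=\varepsilon^2+\mathrm j\Omega$. If the new machines are not measured, $N=3$ suffices.*

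*Proof:* Put $v=\omega/(\mathrm j\Omega)$ and $f=Lv-p$. Then $f$ is balanced, $A_Lv=Yf$ at $\mathrm j\Omega$, and

$$
\operatorname{Im}f^*v=\operatorname{Re}(\omega^*p)/\Omega>0 .
$$

Assign all new machines to one area, and let (7) be the resulting law. By Assumption 1,

$$
v_\varepsilon=A_L'(s_\varepsilon)^{-1}Y'(s_\varepsilon)f
$$

exists for small $\varepsilon$ and tends to $v$.

The conditions $C(s_\varepsilon)x=0$ and $\mathbf 1^Tx=0$ are at most $2n+1$ real equations for $x\in\mathbb R^N$. They therefore have two orthonormal solutions $x,y$. If $C=0$, this holds already for $N=3$.

For the new machines, $\zeta=Ms_\varepsilon^2+Ds_\varepsilon=-\alpha+\mathrm j\beta$ with

$$
\alpha=\varepsilon\Omega^2-2\varepsilon^5,\qquad \beta=3\varepsilon^3\Omega .
$$

Apply Lemma 3 to $v_\varepsilon$ and $f$. Here $\rho$ is of order $\varepsilon^{-3/2}$, so (10) holds for small $\varepsilon$. Add the lines $B_{il}$ and $L_1$ to $L$, and consider the angles $(v_\varepsilon,\vartheta)$ at $s=s_\varepsilon$.

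By (12), the swing equations of the new machines hold. Their frequencies do not enter (7), because $C(s_\varepsilon)\vartheta=0$. Their injections sum to $-\zeta\mathbf 1^T\vartheta=0$, so they do not enter $P_{ex}$ either. By (11), the old buses inject $Lv_\varepsilon-f$. The remaining equations therefore reduce to $A_L'v_\varepsilon=Y'f$, which holds by definition. Thus $s_\varepsilon$ is a growing mode. $\square$

*Proof of Theorem 2:* First, we prove sufficiency. Let $A_L(s)\theta=0$ with $s\in\mathbb C_+$. Then $(s\theta,L\theta)$ is a balanced solution, and (9) gives $\operatorname{Re}s\cdot\theta^*L\theta\le0$. Hence $\theta$ is a multiple of $\mathbf 1$. The vector $A_L\mathbf 1=sX\mathbf 1$ does not depend on $L$, and it is nonzero by Assumption 3. Therefore $\theta=0$.

Second, we prove necessity. Fix a list, a network $L$ from Assumption 3, and a balanced vector $f$. For all $\Omega>0$ outside a discrete set, $A_L(\mathrm j\Omega)$ is invertible, and

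$$
\omega=G_L(\mathrm j\Omega)f,\qquad p=L\omega/(\mathrm j\Omega)-f
$$

is a balanced solution. It satisfies $\operatorname{Re}\omega^*p=-\operatorname{Re}f^*G_L(\mathrm j\Omega)f$. Since the design is stable on every network, Lemma 4 gives $\operatorname{Re}f^*G_L(\mathrm j\Omega)f\ge0$. Applying this to $\bar f$ and conjugating covers $\Omega<0$. Because $G_L$ is bounded, Fact A.2 yields

$$
\operatorname{Re}f^*G_L(s)f\ge0\qquad\text{for all }s\in\mathbb C_+\text{ and all balanced }f. \tag{13}
$$

Finally, let $(\omega,p)$ be a balanced solution at $s\in\mathbb C_+$. The vector $f=L\omega/s-p$ is balanced, and $\omega=G_L(s)f$. By (13),

$$
\operatorname{Re}\omega^*p\le\operatorname{Re}(1/s)\,\omega^*L\omega .
$$

Letting $L\to0$ along the sequence of Assumption 3 gives (9). $\square$

The sufficiency part uses Assumption 3 only through the condition $X(s)\mathbf 1\ne0$ on $\mathbb C_+$, and it does not use Assumption 1.

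### 5.2 Plug-and-play designs

A device *type* is a triple $\tau=(M,D,r)$ of inertia, damping and area. We write $z_\tau=Ms+D$.

**Definition 4.** A design is *plug-and-play* if its laws have the form

$$
Ru+K\omega+\sum_lc_{\tau(l)}\,\omega_l+EP_{ex}=0. \tag{14}
$$

Here $u,\omega$ belong to the base list, the sum runs over the added devices, and $R$, $K$, $E$ and the vectors $c_\tau(s)$ do not depend on the extension. The channels are required to be proper: $R(s)$ is invertible for large real $s$, and each $R^{-1}c_\tau$ is bounded as $s\to+\infty$.

The dependence of $c_\tau$ on $\tau$ is arbitrary, and $c_\tau=0$ means that the type is not measured. Assumption 1 holds automatically. In this subsection $Z$, $\Gamma$, $X$ and $Y$ refer to the base list, while $\hat P$ is formed from all buses of the extension.

**Theorem 3.** *Let Assumption 3 hold. A plug-and-play design is stable on every network if and only if there are matrices $Q$ and $H$, holomorphic on $\mathbb C_+$ and with $H+H^*\succeq0$ there, such that (14) is equivalent to*

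$$
u=-Q(s)\hat P-\big(H(s)-Z(s)\big)\omega \tag{15}
$$

*for every extension, every $s\in\mathbb C_+$ and every balanced $P_{ex}$. In that case $c_\tau/(Ms+D)$ depends only on the area of $\tau$.*

*Proof:* Suppose that (15) holds. A balanced solution has $\hat P=0$. Hence $p=-H\omega$ on the base list and $p_l=-z_{\tau(l)}\omega_l$ at the added devices. This gives (9), and Theorem 2 applies.

Conversely, let the design be stable on every network. Fix $s\in\mathbb C_+$ and define $F_\tau=c_\tau/z_\tau-E_r$ for each type $\tau$ in area $r$.

First, we show that $F_\tau$ does not depend on $\tau$. Take two types $\tau,\tau'$ and any $(\omega,p,\xi,\xi')\in\mathbb C^{2n+2}$ with

$$
X\omega+Yp+F_\tau\xi+F_{\tau'}\xi'=0,\qquad \mathbf 1^Tp=\xi+\xi'. \tag{16}
$$

Add $N$ devices of each type. Give each device of type $\tau$ the frequency $\xi/(Nz_\tau)$ and the injection $-\xi/N$, and do the same for $\tau'$ with $\xi'$. By (16), this is a balanced solution of the extension. Theorem 2 gives

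$$
\operatorname{Re}\omega^*p\le\frac1N\Big(|\xi|^2\operatorname{Re}\frac1{z_\tau}+|\xi'|^2\operatorname{Re}\frac1{z_{\tau'}}\Big).
$$

Letting $N\to\infty$, we find that every solution of (16) satisfies $\operatorname{Re}\omega^*p\le0$.

Together with the condition $\omega=p$, (16) is a system of $2n+1$ homogeneous equations in $2n+2$ unknowns, so it has a nonzero solution. The inequality forces $\omega=p=0$. Hence $\xi'=-\xi\ne0$ and $F_\tau=F_{\tau'}$. Call the common value $F(s)$.

Second, put

$$
\tilde E=E+F\mathbf 1^T,\qquad \tilde Y=R+\tilde E\Gamma=Y+F\mathbf 1^T .
$$

Then $c_\tau=z_\tau\tilde E_r$ for each type in area $r$, which is the last claim of the theorem. Taking $\xi'=0$ in (16) gives

$$
X\omega+\tilde Yp=0\quad\Longrightarrow\quad\operatorname{Re}\omega^*p\le0, \tag{17}
$$

now without any balance condition on $p$.

Third, we show that $\tilde Y$ is invertible on $\mathbb C_+$. Taking $p=\omega$ in (17) shows that $X+\tilde Y$ is invertible. Define

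$$
\Sigma=(X+\tilde Y)^{-1}(X-\tilde Y)=I-2(X+\tilde Y)^{-1}\tilde Y .
$$

The equation in (17) is equivalent to $\omega+p=-\Sigma(\omega-p)$, so (17) gives $\|\Sigma\|\le1$.

Suppose that $\tilde Y(s_0)x=0$ for a unit vector $x$ and some $s_0\in\mathbb C_+$. Then $x^*\Sigma(s_0)x=1$. By the maximum modulus principle, $x^*\Sigma x\equiv1$. Hence $\Sigma x\equiv x$ and $\tilde Yx\equiv0$. However, using a type with $M>0$ in each area, we have

$$
R^{-1}\tilde E_r=R^{-1}c_\tau/z_\tau\to0\qquad\text{as }s\to+\infty .
$$

So $\tilde Y$ is invertible for large real $s$, a contradiction.

Finally, $EP_{ex}=\tilde EP_{ex}$ for balanced $P_{ex}$, and $c_\tau=z_\tau\tilde E_r$. The last two terms of (14) therefore sum to $\tilde E(\hat P-\Gamma Z\omega+\Gamma u)$, and (14) reads

$$
\tilde Yu+(X-\tilde YZ)\omega+\tilde E\hat P=0 .
$$

This is (15) with $Q=\tilde Y^{-1}\tilde E$ and $H=\tilde Y^{-1}X$. Taking $p=-H\omega$ in (17) gives $H+H^*\succeq0$. $\square$

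Since $\hat P$ equals the true area imbalances, the first term of (15) is a pure feedforward. The absence of growing modes puts no restriction on its gain or delay. The second term carries all the feedback, and it is subject to a convex condition.

Single-area PIAC has $H=Z$ and $Q=ak/(s+k)$, and multi-area PIAC has one such column for each area. GB control with weights $c=a$ has $Q=0$ and $H=Z+(k/s)aa^T$.

**Remark 2.** In each area, a stable plug-and-play design measures either all added devices or none. If it measures them, it must use the weights $M_ls+D_l$, followed by one common filter and delay. Area exports can enter only through the PIAC combination (3).

### 5.3 A consequence for the nonlinear model

In its strict form, the same condition excludes oscillations of any amplitude that involve no pole slipping.

**Proposition 1.** *Suppose that $\operatorname{Re}\omega^*p<0$ for every nonzero balanced solution at every $s=\mathrm j\Omega\ne0$. Consider the nonlinear model (1), with constant $P$ and the law (4), on any network. If $\omega$, $u$ and the real-valued angle differences of a continuously differentiable solution have a common period, then $\omega$, $p$ and $u$ are constant.*

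*Proof:* Over all buses, $p$ is the gradient of $\sum_{i<l}B_{il}(1-\cos(\theta_i-\theta_l))$. Hence the integral of $p^T\dot\theta$ over a period is zero. The mean of $p$ contributes nothing to it, because this mean is balanced and all angles advance by the same amount.

The injections of the passive buses are constant. Thus each harmonic of order $l\ne0$ at the dynamic buses is a balanced solution $(\omega^{(l)},p^{(l)})$. Parseval's identity gives $\sum_{l\ne0}\operatorname{Re}\,\omega^{(l)*}p^{(l)}=0$. By strictness, all these harmonics vanish, and $u$ is then constant by (1). $\square$

## 6 Application to the New England test system

We use the data of [1]: 39 dynamic buses with $D_i=1$, of which ten are generators, controlled as one area. The participation factors are nonnegative and supported on the generators. The following results are analytic and hold for every gain $k>0$.

Consider a law (8) with $c(0)\ne0$ that ignores added machines. If $(sz+kc)^T\omega=0$, then $\omega$ and $p=a\,z^T\omega-Z\omega$ form a balanced solution. At $s=\mathrm j\Omega$,

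$$
\operatorname{Re}\omega^*p=\operatorname{Re}\big(\overline{a^T\omega}\;z^T\omega\big)-|\omega|^2 .
$$

As $\Omega\to0$, the constraint tends to $c(0)^T\omega=0$ and $z$ tends to $\mathbf 1$. Let $a'$ and $\mathbf 1'$ be the orthogonal projections of $a$ and $\mathbf 1$ onto $c(0)^\perp$. The maximum of $(a^Tx)(\mathbf 1^Tx)$ over real unit vectors in that subspace is

$$
\chi=\tfrac12\big(|a'|\,|\mathbf 1'|+a'^T\mathbf 1'\big).
$$

If $\chi>1$, then (9) fails at $\mathrm j\Omega$ for all small $\Omega>0$. By Lemma 4, three arbitrarily small machines, attached to the actual network by arbitrarily weak lines, then create a growing mode. The Cauchy–Schwarz inequality gives the bounds in Table 1.

**Table 1.** The index $\chi$ for the New England system.

| Control law | Index $\chi$ |
|---|---|
| AGC, sensor at a load bus | $\ge\frac12(1+\sqrt{3.8})>1.47$ |
| AGC, sensor at a generator whose share is at most $1/3$ | $\ge\frac13(1+\sqrt{38}/3)>1.01$ |
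| PIAC measuring only the ten generators, at most four of which regulate | $\ge\frac12\sqrt{29\cdot0.15}>1.04$ |
| PIAC measuring all buses | $0$ |

The first three laws can be destabilized in this way at any gain. The last is passive on balanced injections, so it has no growing mode on any network, provided that new devices are included in its estimate.

Numerical experiments reported in [1] indicate that PIAC can restore the frequency with incomplete measurements. The third row shows that this observation does not extend to a guarantee for all grids. It does not assert that the unmodified test system is unstable.

## 7 Conclusion

We have characterized the linear secondary frequency controllers that work on every lossless network, among designs that change little when very small machines are added. Under nominal stability, the absence of growing modes is equivalent to passivity on balanced injections. For plug-and-play designs, this means an imbalance feedforward plus a feedback that leaves the buses passive. When small machines receive proportionally small weights, only laws of PIAC type can have a total input whose peak is bounded independently of the grid.

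These are worst-case results. The growing modes of Lemma 4 are slow and use machines with $D/M\to0$, and the peaks of Theorem 1(a) are those of the linearized model. We have not determined the stable designs when $D/M$ is bounded below, when the lines are lossy, or when the law is time-varying or adaptive.

## Appendix A. Preliminaries on transfer functions

**Fact A.1.** Let $y(t)$ be the step response of a transfer function $\mathcal T$, so that $\mathcal T(s)=s\int_0^\infty e^{-st}y(t)\,dt$.

1. If $|y(t)|\le\Pi$ for all $t$, then $|\mathcal T(s)|\le\Pi|s|/\operatorname{Re}s$ on $\mathbb C_+$.
2. If $y(t)\to y_\infty$, then $\mathcal T(s)\to y_\infty$ as $s\downarrow0$.
3. If $y(t)-y_\infty=O(e^{-\delta t})$, then $\mathcal T$ extends holomorphically to $\operatorname{Re}s>-\delta$.

All three statements follow directly from the integral.

**Fact A.2** [17, Ch. I]. A bounded holomorphic function on $\mathbb C_+$ is the Poisson integral of its boundary values. If these have nonnegative real part almost everywhere, then the function has nonnegative real part on $\mathbb C_+$.
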